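# One Tube Suffices, up to a Constant Factor, for Robust Control of Generic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust nonlinear model predictive control (MPC) becomes tractable when it plans one nominal trajectory, attaches affine disturbance feedback, and treats the linearization error as a further disturbance. Such a tube is known to be safe. We prove a converse. Consider a discrete-time system with full-rank bounded disturbances and a fixed compact polytope of state and input constraints, possibly with semialgebraic obstacles. Among $C^2$ dynamics with invertible state Jacobian, an open and dense set has the following property. Whenever *some* causal controller is safe against disturbances of size $\varepsilon$, the tube program is feasible for disturbances of size $c\varepsilon$, with the same constraints, initial state and horizon. The constant $c>0$ depends on the system, as it must. It does not depend on $\varepsilon$, the initial state, the target set or the horizon, which may be infinite. No stabilizability or contraction is assumed. For real-analytic accessible systems, generic or not, the result holds with $c\varepsilon^q$ for some $q$, and no single exponent serves all of them.

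## I. Introduction

A robot that must respect hard constraints under disturbances faces a dynamic game. Dynamic programming solves this game exactly [3], but it operates on the whole state space. An optimal policy may be discontinuous, and different disturbances may send it along entirely different routes.

Robust MPC replaces the game by the optimization of a tube around one trajectory. Leeman, Köhler and Zeilinger [1], building on [2], optimize the nominal trajectory, an affine disturbance feedback [4], [5] and a bound on the linearization error together. Variants of this program run in milliseconds [1], [6]. Its guarantees start from the hypothesis that the program is feasible. They leave open what infeasibility means: is the task too hard, or is the tube too crude?

Existing theory does not settle this for nonlinear systems. Designs based on contraction metrics or incremental Lyapunov functions [7], [8] assume that the relevant trajectories can be stabilized, and so do coverage results for libraries of funnels [9]. The loss due to affine policies has been studied for linear problems, where it vanishes in certain scalar cases [10] and can grow with the dimension [11]. The closest results in spirit are the converse theorem for barrier certificates in [13] and the completeness theorem of Liu [12]. Liu shows that finite abstractions recover robust controllers with an arbitrarily small loss in disturbance size. These certificates again cover the state space.

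The obstacle to a converse for tubes is that a safe controller may follow trajectories whose linearization is uncontrollable. Along them, affine feedback cannot keep the tube thin, and the linearization error compounds.

**Contribution:** Let $\mathcal X^{\rm opt}_T(\varepsilon)$ be the set of initial states from which some causal policy is safe over the horizon $T$ at disturbance level $\varepsilon$. Let $\mathcal X^{\rm tube}_T(\varepsilon)$ be the set from which the tube program is feasible. The disturbance has full rank and the constraints are compact, as specified in Section II.

- Under a condition on short trajectories, which we call regularity,
$$\mathcal X^{\rm opt}_T(\varepsilon)\subseteq\mathcal X^{\rm tube}_T(c\varepsilon)\subseteq\mathcal X^{\rm opt}_T(c\varepsilon)\qquad\text{for all }T\ge2,\ \varepsilon>0 .$$
The tube needs only $O(T)$ nonzero variables. Its nominal cost exceeds the min–max cost by at most $O(\varepsilon)$ per step (Theorem 1).
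- Regularity is open and dense among dynamics with invertible state Jacobian (Theorem 2). In contrast, stabilizability of all linearizations fails on an open set (Section V-A).
- Real-analytic accessible systems satisfy the inclusions with $c\varepsilon^q$ in place of $c\varepsilon$ (Theorem 3). Neither $c$ nor $q$ can be chosen independently of the system (Section V-B).

The proof exploits the joint optimization in [1]. We perturb the nominal input by an amount of order $\sqrt\varepsilon$ in a direction that moves the endpoint only by $O(\varepsilon)$. A robust controller absorbs this displacement as if it were a disturbance. The perturbation creates linear control authority of order $\sqrt\varepsilon$, so the tube has radius $O(\sqrt\varepsilon)$ and its linearization error is again $O(\varepsilon)$. The perturbation needs room inside the constraints. We show that, generically, long uncontrollable trajectories have that room.

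Changing a trajectory to make its linearization controllable is the idea of Coron's return method [14]; see [15] for discrete time. Our second-order argument is a form of 2-regularity [16]. Generic singular trajectories were studied in continuous time in [17], [18]. Our use of polynomial perturbations, with periodic orbits treated separately, follows [19].

**Notation:** We write $y=(x,u)\in\mathbb R^{n+m}$ with $n,m\ge1$, and $\bar y=(z,v)$ for nominal points. The norm $\|\cdot\|$ is the infinity norm or its induced norm, and $\mathcal B$ is its unit ball in the appropriate dimension. Sums of sets are Minkowski sums. The Jacobians of $f$ in $x$ and $u$ are $A(y)$ and $B(y)$, abbreviated $A_k,B_k$ along a trajectory. We write $\Phi_{k,j}$ for $\Phi^{\rm x}_{k,j}$ stacked on $\Phi^{\rm u}_{k,j}$, and $\Phi_{(k)}=[\Phi_{k,k-1},\dots,\Phi_{k,0}]$.

## II. Problem Setup

The system is
$$x_{k+1}=f(x_k,u_k)+\varepsilon E(x_k,u_k)w_k,\qquad x_0=\bar x,\quad w_k\in\mathcal B, \tag{1}$$
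with $f\in C^2(\mathbb R^{n+m},\mathbb R^n)$. For a horizon $T\in\{2,3,\dots,\infty\}$, the constraints are
$$y_k\in\mathcal C:=\{(x,u)\in\mathcal P: x\in\mathcal X\}\quad(0\le k<T),\qquad x_T\in\mathcal X_{\rm f}. \tag{2}$$
Here $\mathcal P$ is a compact polytope with nonempty interior, $\mathcal X$ is a closed semialgebraic set, and $\mathcal X_{\rm f}$ is arbitrary. The choice $\mathcal X=\mathbb R^n$ gives the constraints of [1], while other choices describe obstacles. The matrix $E$ is continuous and, as in [1], invertible on $\mathcal C$.

A *policy* is any family of maps $u_k=\pi_k(x_0,\dots,x_k)$. It is *safe* if (2) holds for all disturbance sequences. Trajectories are charged
$$J=\sum_{k<T}\ell(y_k)+\ell_{\rm f}(x_T),$$
with $C^2$ functions $\ell,\ell_{\rm f}$. For $T=\infty$, the terminal constraint and the cost are dropped.

**Assumption 1.** There are $M>0$ and nonnegative vectors $\sigma^\varepsilon(\bar y,\tau)\in\mathbb R^n$ such that, componentwise,
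$$|f(y)+\varepsilon E(y)w-f(\bar y)-Df(\bar y)(y-\bar y)|\le\sigma^\varepsilon(\bar y,\tau)\le M(\varepsilon+\tau^2)$$
for all $\varepsilon>0$, $w\in\mathcal B$ and $y,\bar y\in\mathcal C$ with $\|y-\bar y\|\le\tau$.

This assumption holds throughout. By Taylor's theorem it is satisfied by
$$\sigma_i^\varepsilon=\mu_i\tau^2+\varepsilon\max_{\mathcal C}\|e_i^\top E\|_1,\qquad \mu_i=\tfrac12\max_{y\in\mathcal P,\,h\in\mathcal B}|h^\top\nabla^2f_i(y)h|. \tag{3}$$
For constant $E$, this is the bound used in [1].

The *tube program* at level $\varepsilon$ minimizes the cost $J$ of the nominal trajectory over $\bar y,\Phi,\tau$, subject to the following constraints for $0\le j<T$ and $0\le k<T$:
$$
\begin{aligned}
&z_0=\bar x,\qquad z_{k+1}=f(\bar y_k), &&\text{(4a)}\\
&\Phi^{\rm x}_{j+1,j}=\operatorname{diag}\sigma^\varepsilon(\bar y_j,\tau_j), &&\text{(4b)}\\
&\Phi^{\rm x}_{k+1,j}=A(\bar y_k)\Phi^{\rm x}_{k,j}+B(\bar y_k)\Phi^{\rm u}_{k,j}\quad(j<k), &&\text{(4c)}\\
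&\|\Phi_{(k)}\|\le\tau_k, &&\text{(4d)}\\
&\bar y_k+\Phi_{(k)}\mathcal B\subseteq\mathcal C,\qquad z_T+\Phi^{\rm x}_{(T)}\mathcal B\subseteq\mathcal X_{\rm f}. &&\text{(4e)}
\end{aligned}
$$
For polytopes, (4e) is the usual constraint tightening by 1-norms. Program (4) is that of [1] with its auxiliary variables $\psi$ set to zero and without the terminal equality $z_T=0$. Section IV-D restores this equality.

**Proposition 1** (soundness [1], [2])**.** *Every solution of (4) defines a safe policy, under which $\|y_k-\bar y_k\|\le\tau_k$. Hence $\mathcal X^{\rm tube}_T(\varepsilon)\subseteq\mathcal X^{\rm opt}_T(\varepsilon)$.*

*Proof.* Apply $u_k=v_k+\sum_{j<k}\Phi^{\rm u}_{k,j}\tilde w_j$, where the $\tilde w_j\in\mathcal B$ are defined recursively. Suppose that $y_k-\bar y_k=\sum_{j<k}\Phi_{k,j}\tilde w_j$. Then $y_k,\bar y_k\in\mathcal C$ and $\|y_k-\bar y_k\|\le\tau_k$. By Assumption 1, the measured residual $x_{k+1}-z_{k+1}-Df(\bar y_k)(y_k-\bar y_k)$ equals $\Phi^{\rm x}_{k+1,k}\tilde w_k$ for some $\tilde w_k\in\mathcal B$. Constraint (4c) completes the induction. ∎

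## III. Disturbance Feedback near Singular Trajectories

This section defines regularity. It then shows that every short trajectory of a regular system can be given a deadbeat feedback at a small price.

### A. Regular systems

A *trajectory* of length $L$ is a sequence $y_0,\dots,y_{L-1}$ with $x_{k+1}=f(y_k)$ and endpoint $x_L$. A *segment* is a consecutive part of it. A trajectory is *admissible* if all $y_k\in\mathcal C$, and *interior* if all $y_k\in\operatorname{int}\mathcal C$.

Write $x_L=F(x_0,\mathbf u)$, where $\mathbf u\in\mathbb R^{Lm}$ stacks the inputs, and let $G=\partial_{\mathbf u}F$. A *costate* is a vector $\lambda\ne0$ with $\lambda^\top G=0$. The trajectory is *controllable* if it has no costate, and *singular* otherwise. It is *nondegenerate* if
$$H_\lambda:=\partial^2_{\mathbf{uu}}(\lambda^\top F)$$
has rank at least $3n$ for every costate $\lambda$.

**Definition 1.** The map $f$ is *regular with window $N$* if every admissible trajectory of length $N$ has a segment that is controllable, or a segment that is interior and nondegenerate.

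Regularity involves only the first two derivatives of $f$ along $N$ steps. It does not refer to disturbances or policies.

### B. Creating control authority

**Proposition 2.** *Let $f$ be regular with window $N$. There are $K\ge1$ and $t_0\in(0,1]$ with the following property. For every admissible trajectory $(y_k)$ of length $N$ and every $t\in(0,t_0]$, there are a trajectory $(\bar y_k)$ with $z_0=x_0$ and stacked matrices $\Psi_k=(\Psi^{\rm x}_k,\Psi_k^{\rm u})$ such that*
$$\Psi^{\rm x}_0=I,\qquad\Psi^{\rm x}_{k+1}=A(\bar y_k)\Psi^{\rm x}_k+B(\bar y_k)\Psi^{\rm u}_k,\qquad\Psi^{\rm x}_N=0, \tag{5}$$
$$\|z_N-x_N\|\le Kt^2,\qquad\sum_{k<N}\ell(\bar y_k)\le\sum_{k<N}\ell(y_k)+Kt^2, \tag{6}$$
*and every $k<N$ is of one of two types:*

- *(I) $\ \|\bar y_k-y_k\|\le Kt^2$ and $\|\Psi_k\|\le K$;*
- *(II) $\ \bar y_k+K^{-1}\mathcal B\subseteq\mathcal C$ and $\|\Psi_k\|\le K/t$.*

*Proof.* We first record a deadbeat construction. Suppose that a segment $[a,b)$ of a trajectory is controllable, and that its matrix $G$ has $n$-th singular value $\varsigma>0$. Let the stacked matrices $\Psi^{\rm u}_a,\dots,\Psi^{\rm u}_{b-1}$ equal $-G^{+}A_{b-1}\cdots A_0$, where $G^+$ is the pseudoinverse. Let all other $\Psi^{\rm u}_k$ vanish. Then (5) holds and, uniformly over bounded sets of trajectories,
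$$\Psi_k=O(1)\ \ (k<a),\qquad\Psi_k=O(1+1/\varsigma)\ \ (a\le k<b),\qquad\Psi_k=0\ \ (k\ge b). \tag{7}$$

Suppose that the proposition is false. Then for each $i$ there are an admissible trajectory $y^i$ and $t_i\le1/i$ for which the conclusion fails with $K=i$. By compactness, we may assume that $y^i$ converges to an admissible trajectory. We show that the conclusion holds with one fixed $K$ for all large $i$ in a subsequence. This is a contradiction, because increasing $K$ weakens the conclusion.

If the limit has a controllable segment, take $\bar y=y^i$. By (7), all times are of type (I).

Otherwise, the limit has a singular, interior, nondegenerate segment $[a,b)$. Let $G$ and $H_\lambda$ refer to this segment. For the same segment of $y^i$, let $\mathbf u_i$ be its input, let $F_i$ be its endpoint map with the initial state held fixed, and put $G_i=DF_i(\mathbf u_i)$. Choose subspaces $\mathcal V_i\subseteq\ker G_i$ of codimension exactly $n$ in the input space. After passing to a subsequence, they converge to a subspace $\mathcal V$.

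Restricting a bilinear form to codimension $n$ lowers its rank by at most $2n$. Hence $H_\lambda$ has rank at least $n$ on $\mathcal V$ for every costate $\lambda$. Consider the pairs $(\lambda,h)$, with $\lambda$ a unit costate and $h\in\mathcal V$, for which $H_\lambda[h,\cdot]$ vanishes on $\mathcal V$. They form a semialgebraic set of dimension at most $(n-1)+(\dim\mathcal V-n)<\dim\mathcal V$. Its projection to $\mathcal V$ therefore misses some $h$, and this $h$ satisfies
$$H_\lambda[h,\cdot]\big|_{\mathcal V}\ne0\quad\text{for every costate }\lambda. \tag{8}$$

Choose $h_i\in\mathcal V_i$ with $h_i\to h$. After passing to a subsequence and possibly changing all signs, the derivative of $\sum_{k<N}\ell(y_k)$ in the input direction $h_i$ is nonpositive at $y^i$. Define $\bar y$ by replacing $\mathbf u_i$ with $\mathbf u_i+t_ih_i$ and keeping all other inputs.

Since $G_ih_i=0$, the state at time $b$ and all later states move by $O(t_i^2)$. Together with the choice of sign, this gives (6). The points of the segment move by $O(t_i)$, so for large $i$ they keep a fixed distance from the complement of $\mathcal C$.

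It remains to show that the $n$-th singular value of $\tilde G_i=DF_i(\mathbf u_i+t_ih_i)$ is at least a constant multiple of $t_i$ for large $i$. If not, then along a subsequence there are unit vectors $\lambda_i\to\lambda$ with $\lambda_i^\top\tilde G_i=o(t_i)$. In particular, $\lambda^\top G=0$. Given $g\in\mathcal V$, choose $g_i\in\mathcal V_i$ with $g_i\to g$. As $G_ig_i=0$,
$$\frac{\lambda_i^\top\tilde G_ig_i}{t_i}=\int_0^1\lambda_i^\top D^2F_i(\mathbf u_i+st_ih_i)[h_i,g_i]\,ds\longrightarrow H_\lambda[h,g].$$
The left side tends to zero for every $g\in\mathcal V$, contradicting (8). Now (7) shows that the times in $[a,b)$ are of type (II) and all others are of type (I). ∎

The two types serve different purposes. Near the constraints, the trajectory barely moves and the gains are bounded. Large gains occur only at a fixed distance from the constraints.

## IV. Converse Theorems

### A. Feasibility and cost

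**Theorem 1.** *Let $f$ be regular with window $N$. There are constants $c,\kappa>0$, independent of $T$, $\bar x$, $\mathcal X_{\rm f}$ and $\varepsilon$, with the following property. If a policy $\pi$ is safe from $\bar x$ at level $\varepsilon$, then (4) has a solution at every level $\eta\in(0,c\varepsilon]$. This solution has $\Phi_{k,j}=0$ for $k-j\ge2N$. For finite $T$, its cost is at most the worst-case cost of $\pi$ plus $\kappa\varepsilon T$.*

*Proof.* We run $\pi$ on a virtual disturbance sequence. The virtual disturbances pay for moving the trajectory away from the constraints and for the perturbations of Proposition 2.

**1) Constants.** Translate the coordinates so that $r\mathcal B\subseteq\mathcal P$ for some $r>0$. Choose $\rho>0$ with $\rho\mathcal B\subseteq E(y)\mathcal B$ on $\mathcal C$. Since $T\ge2$, safety at time 1 forces $\varepsilon\le\bar\varepsilon:=\operatorname{diam}(\mathcal P)/\rho$.

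On $\mathcal P$, let $R$ bound both $\|y\|$ and $\|f(y)\|+\rho\bar\varepsilon$, and let $\Lambda\ge1$ bound $\|Df\|$. Put $D=2R(\Lambda+1)$. For $y\in\mathcal P$ and $0<\theta\le\frac12$,
$$\Big\|\frac{f((1-\theta)y)}{1-\theta}-f(y)\Big\|\le D\theta,\qquad\Big\|\frac{f(y)}{1-\theta}-f(y)\Big\|\le D\theta. \tag{9}$$
Set $\theta=\gamma_1\varepsilon$ and $t^2=\gamma_2\varepsilon$. Choose first $\gamma_1$ and then $\gamma_2$ so small that, for all $\varepsilon\le\bar\varepsilon$,
$$\theta\le\tfrac12,\qquad(D+R+r)\theta\le\tfrac14\rho\varepsilon,\qquad t\le t_0,\qquad2Kt^2\le\min\{\tfrac14\rho\varepsilon,\theta r\}. \tag{10}$$

**2) Virtual trajectories have a margin.** Call a sequence $\hat y_k=(\hat x_k,\hat u_k)$ *virtual* if
$$\hat x_0=\bar x,\qquad\hat u_k=\pi_k(\hat x_0,\dots,\hat x_k),\qquad\|\hat x_{k+1}-f(\hat y_k)\|\le\tfrac12\rho\varepsilon .$$
By induction, it is a closed-loop trajectory of (1), so it satisfies (2).

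For $k\ge1$, every point of $\hat x_k+\frac12\rho\varepsilon\mathcal B$ is also a possible closed-loop state at time $k$. This ball therefore lies in $\mathcal X$ if $k<T$, and in $\mathcal X_{\rm f}$ if $k=T$. Moreover, $(1-\theta)\mathcal P+\theta r\mathcal B\subseteq\mathcal P$ by convexity, and $\theta(R+r)\le\frac12\rho\varepsilon$. Consequently,
$$(1-\theta)\hat y_k+\theta r\mathcal B\subseteq\mathcal C\quad(1\le k<T),\qquad(1-\theta)\hat x_T+\theta r\mathcal B\subseteq\mathcal X_{\rm f}. \tag{11}$$
The inclusion at time $k$ uses the virtual sequence only up to time $k$.

**3) The nominal trajectory.** Divide the times $1\le k<T$ into consecutive windows of length $N$, followed by a remainder of length less than $N$ if $T$ is finite. Put
$$\bar y_0=\hat y_0=(\bar x,\pi_0(\bar x)),\qquad z_1=f(\bar y_0),\qquad\hat x_1=z_1/(1-\theta).$$
This step is virtual by (9) and (10).

Suppose that a window starts at time $a$, with $z_a=(1-\theta)\hat x_a$. Define recursively
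$$y_k=(1-\theta)\hat y_k,\qquad\hat x_{k+1}=f(y_k)/(1-\theta), \tag{12}$$
using the first formula for $a\le k<a+N$ and the second for $a\le k<a+N-1$. These steps are virtual by (9) and (10). By (11), $y_a,\dots,y_{a+N-1}$ is an admissible trajectory starting at $z_a$.

Proposition 2 turns this trajectory into $\bar y_a,\dots,\bar y_{a+N-1}$, with endpoint $z_{a+N}$ and matrices that we index as $\Psi_a,\dots,\Psi_{a+N-1}$. Set $\hat x_{a+N}=z_{a+N}/(1-\theta)$. By (6), (9) and (10),
$$\|\hat x_{a+N}-f(\hat y_{a+N-1})\|\le2Kt^2+D\theta\le\tfrac12\rho\varepsilon .$$
The sequence thus remains virtual, and the construction continues with the next window.

In the remainder, use (12) up to time $T$ and put $\bar y_k=y_k$. We count these times as type (I). The result satisfies (4a), and $z_T=(1-\theta)\hat x_T$ if $T$ is finite. By (10) and (11),
$$\bar y_k+\tfrac12\theta r\mathcal B\subseteq\mathcal C\ \text{ at times of type (I)},\qquad\bar y_k+K^{-1}\mathcal B\subseteq\mathcal C\ \text{ at times of type (II)}. \tag{13}$$

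**4) The feedback.** Put $\tau_k=\sqrt\eta$ for all $k$, and define $\Phi^{\rm x}_{j+1,j}$ by (4b) at level $\eta$. Its norm is at most $2M\eta$.

Fix $j$, and let $a$ be the start of the first full window with $a\ge j+1$. Until time $a$, propagate (4c) with $\Phi^{\rm u}_{k,j}=0$. Within that window, put $\Phi_{k,j}=\Psi_k\Phi^{\rm x}_{a,j}$, and afterwards put $\Phi_{k,j}=0$. By (5), constraint (4c) holds. If no such window exists, then $T<j+2N$, and we use $\Phi^{\rm u}_{k,j}=0$ up to the end.

In both cases, $\Phi_{k,j}=0$ for $k-j\ge2N$. Each block row thus has fewer than $2N$ nonzero blocks, and each block undergoes fewer than $2N$ open-loop steps. With $K_1=4NMK\Lambda^{2N}$, this gives
$$\|\Phi_{(k)}\|\le K_1\eta\ \text{ (type I)},\qquad\|\Phi_{(k)}\|\le K_1\eta/t\ \text{ (type II)},\qquad\|\Phi^{\rm x}_{(T)}\|\le K_1\eta. \tag{14}$$

Suppose that
$$\eta\le\min\Big\{\frac{t^2}{K_1^2},\ \frac{\theta r}{2K_1},\ \frac1{K^2}\Big\}. \tag{15}$$
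The first bound gives $K_1\eta\le K_1\eta/t\le\sqrt\eta$, which proves (4d). The second gives (4e) at times of type (I) and at time $T$, by (11) and (13). The third gives (4e) at times of type (II), since $\|\Phi_{(k)}\|\le\sqrt\eta\le1/K$. At time 0, the tube is the single point $\bar y_0\in\mathcal C$.

Because $t^2$ and $\theta$ are proportional to $\varepsilon\le\bar\varepsilon$, the right side of (15) is at least $c\varepsilon$ for a constant $c>0$.

**5) The cost.** Scaling by $1-\theta$ changes each stage cost and the terminal cost by $O(\varepsilon)$. By (6), each window adds at most $Kt^2=O(\varepsilon)$. The nominal cost therefore exceeds the cost of the virtual trajectory by at most $\kappa\varepsilon T$. The virtual trajectory is a closed-loop trajectory of $\pi$, which proves the claim. ∎

### B. Genericity

Let $\mathcal F$ be the set of $C^2$ maps $f$ whose state Jacobian $A$ is invertible on $\mathcal C$. Sampled-data models of differential equations have this property. We measure distance in $\mathcal F$ by the $C^2$ norm on $\mathcal P$.

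**Theorem 2.** *Fix $\mathcal C$ and let $N=12n^2(3n+2)$. The maps that are regular with window $N$ form an open and dense subset of $\mathcal F$. Moreover, for every $C^3$ map $f$ and Lebesgue-almost every polynomial map $p$ of degree at most $3N$, the map $f+p$ is regular with window $N$ whenever it lies in $\mathcal F$.*

*Proof.* Generically, singular trajectories with distinct states depend on at most $2n-1$ parameters, however long they are. They can therefore touch the constraints at most $2n-1$ times. Trajectories that revisit states need a separate argument, because $f$ cannot be perturbed independently at the different visits. The full proof is in the Appendix. ∎

For such systems, the bandwidth of $\Phi$ in Theorem 1 depends only on $n$. Up to the factor $c$ in disturbance size, the existence of a safe policy is then witnessed by a number of variables that is linear in $T$ and polynomial in $n$ and $m$.

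### C. Analytic systems

Structured models need not be generic. Call $f$ *accessible in $N$ steps* if, from every state $x$ occurring in $\mathcal C$, some trajectory of length $N$ is controllable. This trajectory need not be admissible. For example, the Euler-discretized unicycle is accessible in two steps. The next result makes quantitative use of the density of controllable trajectories in analytic systems [15].

**Theorem 3.** *Let $f$ be real analytic on $\mathbb R^{n+m}$ and accessible in $N$ steps. There are $c>0$ and an integer $q\ge2$, independent of $T$, $\bar x$, $\mathcal X_{\rm f}$ and $\varepsilon$, such that the conclusions of Theorem 1 hold for all $\eta\in(0,c\varepsilon^q]$.*

*Proof.* For $N$-step trajectories, let $\Delta(x,\mathbf u)=\det(GG^\top)$. For each state $x$ occurring in $\mathcal C$, this is an analytic function of $\mathbf u$ that is not identically zero. At every admissible $(x,\mathbf u)$, some $\mathbf u$-derivative of $\Delta$ is therefore nonzero. By compactness, there are $q\ge2$ and $c_1>0$ such that
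$$\max_{|\alpha|\le q}|\partial_{\mathbf u}^\alpha\Delta|\ge c_1$$
on all admissible trajectories.

All norms on polynomials of degree at most $q$ are equivalent. Hence the degree-$q$ Taylor polynomial of $\Delta$ in $\mathbf u$ reaches magnitude at least $c_2\delta^q$ on the ball of radius $\delta\le1$, for a uniform $c_2>0$. The remainder is $O(\delta^{q+1})$. For small $t$, take $\delta=t^2$. We obtain an input perturbation of size at most $t^2$ after which $\Delta\ge c_2t^{2q}/2$. Since $G$ is bounded, its $n$-th singular value is then at least a constant multiple of $t^q$.

By (7), we obtain (5) and (6), with $\|\bar y_k-y_k\|\le Kt^2$ and $\|\Psi_k\|\le Kt^{-q}$ for all $k$. Repeat the proof of Theorem 1 with these bounds. All times $k\ge1$ have margin $\theta r/2$, and (14) becomes $\|\Phi_{(k)}\|\le K_1\eta t^{-q}$. It suffices that
$$\eta\le\min\{t^{2q}/K_1^2,\ \theta r\,t^q/(2K_1)\}.$$
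As $q\ge2$ and $\varepsilon\le\bar\varepsilon$, this minimum is at least $c\varepsilon^q$. ∎

### D. Receding-horizon implementation

The MPC scheme of [1] also imposes a terminal equality. The next assumption consists of its setting and terminal conditions, together with controllability at the setpoint.

**Assumption 2.** We have $\mathcal X=\mathbb R^n$, the matrix $E$ is constant, and $\sigma$ is given by (3). The origin lies in $\operatorname{int}\mathcal P$, $f(0)=0$, and $(A(0),B(0))$ is controllable. The set $\mathcal X_{\rm f}$ is a compact polytope with the origin in its interior. For some gain $K_{\rm f}$ and level $\varepsilon_{\rm f}>0$, we have $\mathcal X_{\rm f}\times K_{\rm f}\mathcal X_{\rm f}\subseteq\mathcal C$ and
$$A_{\rm cl}\mathcal X_{\rm f}+\operatorname{diag}\sigma^{\varepsilon_{\rm f}}(0,\tau_{\rm f})\,\mathcal B\subseteq\mathcal X_{\rm f},$$
where $A_{\rm cl}=A(0)+B(0)K_{\rm f}$ and $\tau_{\rm f}=\max_{x\in\mathcal X_{\rm f}}\|(x,K_{\rm f}x)\|$.

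**Corollary 1.** *Let $f$ be regular and let Assumption 2 hold. There are $c>0$ and $T_0$, independent of $T<\infty$ and $\varepsilon$, with the following property. For every $\bar x\in\mathcal X^{\rm opt}_T(\varepsilon)$ and $0<\eta\le c\varepsilon$, program (4) at level $\eta$ and horizon $T+T_0$ has a solution with $z_{T+T_0}=0$.*

*Proof.* Since $\varepsilon_{\rm f}>0$ and $E$ is invertible, the compact set $A_{\rm cl}\mathcal X_{\rm f}+\tau_{\rm f}^2\operatorname{diag}(\mu)\mathcal B$ lies in the interior of $\mathcal X_{\rm f}$. It therefore lies in $\zeta\mathcal X_{\rm f}$ for some $\zeta<1$. By Taylor's theorem, $z\in s\mathcal X_{\rm f}$ with $s\le1$ implies $f(z,K_{\rm f}z)\in\zeta s\mathcal X_{\rm f}$.

By controllability and the implicit function theorem, all states in a neighborhood of the origin can be steered to the origin in $n$ steps within $\frac12\mathcal P$. The trajectory in the proof of Theorem 1 ends in $(1-\theta)\mathcal X_{\rm f}$. It can thus be continued to the origin within $(1-\theta)\mathcal P$, in a fixed number $T_0$ of steps.

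Append these steps to the remainder. This replaces $2N$ by $2N+T_0$ in the definition of $K_1$. Choosing $r$ so that also $r\mathcal B\subseteq\mathcal X_{\rm f}$, the rest of the feasibility proof applies unchanged. ∎

With $\psi=0$, this solution is feasible for the program of [1], and the terminal conditions hold at level $\eta$ once $c\bar\varepsilon\le\varepsilon_{\rm f}$. Initial feasibility is the remaining hypothesis of the recursive feasibility theorem [1, Thm. 1]. It thus holds, at level $c\varepsilon$ and horizon $T+T_0$, at every state that any controller can steer safely to $\mathcal X_{\rm f}$ in $T$ steps at level $\varepsilon$.

## V. Examples

### A. Unstabilizable linearizations persist

Let $f(x,u)=2x+u^2$ and $\mathcal C=[-1,1]^2$. A singular trajectory has all inputs equal to zero. If it is admissible and has length 4, its first three points are interior, and on that segment $H_\lambda=\lambda\operatorname{diag}(8,4,2)$. So $f$ is regular with window 4, and so are all nearby maps.

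The origin is an equilibrium with $A=2$ and $B=0$. The equations $f-x=0$ and $\partial_uf=0$ have the nonsingular Jacobian $\operatorname{diag}(1,2)$ there. Hence every nearby map has an interior equilibrium with an unstabilizable linearization. On this open set of systems, Theorem 1 applies, whereas designs that require stabilizability of the linearization along all admissible trajectories do not.

### B. Limits of the converse

We use $E=I$, $\mathcal X_{\rm f}=\mathbb R^n$ and the bound (3). Both examples contain a bistable coordinate
$$\xi_{k+1}=\tanh(4\xi_k)+b_k+\eta w_k,\qquad\xi_0=0,\qquad|\xi_k|\le2,$$
where $b_k$ is the effect of the input and $\eta$ is the disturbance level. The curvature constant of this coordinate is at least $32/(3\sqrt3)>6$.

Suppose that (4) is feasible at level $\eta$ with a finite horizon $T\ge3$. Apply its policy to the two disturbance sequences that equal $+1$ and $-1$ in this coordinate and vanish in any other. We claim that
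$$|b_k|\le\eta/2\ \text{ for }k\le T-3\text{ along both sequences}\quad\Longrightarrow\quad\eta<2^{4-T}. \tag{16}$$

Indeed, $\tanh(4\xi)\ge\min\{2\xi,\frac23\}$ for $\xi\ge0$. The two trajectories therefore satisfy $\pm\xi_k\ge\min\{2^{k-2}\eta,\frac23\}$ for $1\le k\le T-2$. If $\eta\ge2^{4-T}$, Proposition 1 gives $\tau_{T-2}\ge\frac23$. The tube at time $T-1$ then has half-width at least $6(\frac23)^2>2$ in $\xi$, which violates (4e).

**The constant must depend on the system.** Take $f(\xi,u)=\tanh(4\xi)+bu$ with $b\ge0$ and $\mathcal C=[-2,2]\times[-1,1]$. The input $u\equiv0$ is safe forever at level 1. Applying (16) to all finite truncations shows that feasibility of (4) for $T=\infty$ requires $\eta<2b$.

For $b>0$, the system is regular and $c<2b$. For $b=0$, no tube exists at any positive level. A hypothesis on the actuation is therefore necessary.

**Regularity cannot be replaced by accessibility.** For an integer $p\ge2$, take
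$$f(\chi,\xi,u)=\big(\chi+u,\ \tanh(4\xi)+u^p\big),\qquad\mathcal C=[-1,0]\times[-2,2]\times[0,1].$$
This map is analytic and lies in $\mathcal F$. The input sequence $(0,1)$ shows that it is accessible in two steps.

Start from $\bar x=(-T\varepsilon,0)$, with $2T\varepsilon\le1$. The input $u\equiv0$ is safe at level $\varepsilon$. When $\chi$ is undisturbed, every safe policy has $0\le u_k\le T\varepsilon$ for $k\le T-2$. By (16), a feasible level satisfies
$$\eta\le\max\{2(T\varepsilon)^p,\ 2^{4-T}\}.$$
For small $\varepsilon$ and $T=\lceil p\log_2(1/\varepsilon)\rceil$, this gives $\eta=O\big((\varepsilon\log(1/\varepsilon))^p\big)$. The linear bound of Theorem 1 thus fails, and the exponent in Theorem 3 must satisfy $q\ge p$.

## VI. Conclusion

For generic dynamics with invertible state Jacobian, full-rank disturbances and compact constraints, one nominal trajectory with affine feedback and a Hessian bound matches every causal controller up to a constant factor in disturbance size. The factor does not deteriorate with the horizon or near the boundary of the safe set. Stabilizability need not be assumed, because the freedom to choose the nominal trajectory supplies it.

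The results have limits. The constant comes from a compactness argument and can be small. The theorems assert that a solution of the nonconvex program exists, and do not assert that a local solver finds it. They concern safety and nominal cost, and make no claim about closed-loop stability. Genericity is proved among all smooth maps. Whether it also holds within structured classes, such as control-affine or mechanical systems, remains open.

## Appendix: Proof of Theorem 2

We first prove openness and state a criterion for excluding a configuration generically. We then exclude three families of singular configurations and deduce regularity.

Along a trajectory of length $L$, put $\lambda_L=\lambda$ and $\lambda_k=A_k^\top\lambda_{k+1}$. By the chain rule, $\lambda\neq0$ is a costate exactly when
$$B_k^\top\lambda_{k+1}=0\qquad(0\le k<L). \tag{17}$$
Moreover,
$$H_\lambda[h,h]=\sum_{k<L}\lambda_{k+1}^\top D^2f(y_k)\big[(\delta x_k,h_k),(\delta x_k,h_k)\big], \tag{18}$$
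where $\delta x_0=0$ and $\delta x_{k+1}=A_k\delta x_k+B_kh_k$. If all $A_k$ are invertible, then all $\lambda_k$ are nonzero. In that case, every segment of a singular trajectory is singular.

**1) Openness.** Suppose that $f_i\to f$ and that each $f_i$ has an admissible trajectory of length $N$ violating Definition 1. A subsequence of these trajectories converges to an admissible trajectory of $f$.

Controllability and interiority of a segment are open conditions. So is nondegeneracy, because unit costates converge along subsequences to unit costates, and rank is lower semicontinuous. The limit trajectory therefore also violates Definition 1, so $f$ is not regular with window $N$.

**2) A dimension criterion.** Let $\mathcal J$ be the space of 2-jets at one point, that is, of values, Jacobians $(A,B)$ and second derivatives. For $\nu\le N$, consider a semialgebraic set
$$\mathcal Z\subseteq(\mathbb R^{n+m})^\nu\times\mathcal J^\nu$$
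in which the $\nu$ points are pairwise distinct. Define its *excess* as $\dim\mathcal Z-\nu\dim\mathcal J$.

*If $f$ is $C^3$ and $\mathcal Z$ has negative excess, then for almost every $p$, no $\nu$ points together with the 2-jets of $f+p$ at those points belong to $\mathcal Z$.*

Indeed, polynomials of degree at most $3N$ interpolate arbitrary 2-jets at $\nu\le N$ distinct points. The map from (points, $p$) to (points, jets of $f+p$) is therefore a $C^1$ submersion. The set $\mathcal Z$ is a finite union of submanifolds of codimension greater than $\nu(n+m)$. Its preimage is thus a finite union of $C^1$ submanifolds of dimension smaller than that of the space of polynomials. The projection of the preimage to that space has measure zero.

To bound the excess, we use two standard facts on semialgebraic sets [20]. Projection does not increase dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fibre. We may therefore choose the data successively. The excess is at most the number of parameters in the points and auxiliary variables, minus the codimensions imposed on the jets.

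All configurations below have length at most $N$ and invertible matrices $A_k$. There are finitely many combinatorial types, so one null set of polynomials covers all of them.

**3) Excluded configurations.**

*(a) A singular trajectory has at most one cycle.* Associate a connected directed multigraph with the trajectory. Its $V$ vertices are the distinct states, including the endpoint. Its $\nu$ edges are the distinct points $y_k$, each leading from $x_k$ to $x_{k+1}$. Its cycle rank is $\beta=\nu-V+1$.

Fix the pattern of coincidences. The vertices and inputs contribute $nV+m\nu$ parameters. They determine the values of $f$ at the edges, which is codimension $n\nu$. A unit costate contributes $n-1$ parameters.

Once the costate and the matrices $A_k$ are chosen, all $\lambda_k$ are fixed and nonzero. Using (17) at one visit to each edge imposes $m$ independent linear equations on the matrix $B$ of that edge. The excess is thus at most
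$$nV+m\nu-n\nu+(n-1)-m\nu=(2-\beta)n-1 .$$
Configurations with $\beta\ge2$ are excluded. The graph therefore has at most one cycle, where loops and pairs of parallel edges count as cycles.

*(b) Trajectories with distinct states.* Call a trajectory of length $L$ *simple* if $x_0,\dots,x_{L-1}$ are pairwise distinct. Its points contribute $L(n+m)$ parameters and determine $L-1$ values of $f$. Counting the costate and (17) as before, simple singular trajectories have excess at most
$$L(n+m)-n(L-1)+(n-1)-Lm=2n-1 .$$
The boundary $\partial\mathcal C$ is semialgebraic and has dimension less than $n+m$. Each point required to lie on it lowers the count by at least one. Hence *a simple singular trajectory has at most $2n-1$ points on $\partial\mathcal C$.*

Now let $L=5n$, and require in addition that the chosen costate satisfy $\operatorname{rank}H_\lambda<3n$. Let $u^1$ be the first input coordinate and put
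$$\alpha_k=\lambda_{k+1}^\top\partial^2_{u^1}f(y_k).$$
Fix all data except the vectors $\partial^2_{u^1}f(y_k)$. The $\alpha_k$ are independent linear functions of these vectors. By (18), the principal submatrix of $H_\lambda$ on the $L$ first input coordinates is $S+\operatorname{diag}(\alpha)$, with $S$ fixed.

A symmetric matrix of rank $s$ has a nonsingular principal $s\times s$ submatrix whose Schur complement vanishes. The $s$ corresponding entries of $\alpha$ then determine the others. So the vectors $\alpha$ giving rank less than $3n$ form a set of dimension at most $3n-1$, and hence of codimension at least $2n+1$. The excess is now negative. Hence *every simple trajectory of length $5n$ is nondegenerate.*

*(c) Periodic trajectories.* Consider a simple trajectory of length $L$ with $x_L=x_0$, and suppose that its $3n$-fold repetition is singular. Let $\Pi=A_{L-1}\cdots A_0$, and let $G$ be the controllability matrix of one period. By the Cayley–Hamilton theorem, the costates of the repetition are the nonzero elements of
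$$\mathcal W=\{\lambda:\lambda^\top\Pi^iG=0\text{ for all }i\ge0\}.$$
This subspace is invariant under $\Pi^\top$. Let $s\ge1$ be its dimension.

The points contribute $L(n+m)$ parameters and determine all $L$ values of $f$. The subspace $\mathcal W$ contributes $s(n-s)$ parameters. Given $\mathcal W$ and $A_1,\dots,A_{L-1}$, invariance imposes $s(n-s)$ independent linear equations on $A_0$. Equation (17), for all $\lambda\in\mathcal W$, imposes $sm$ independent linear equations on each $B_k$. The excess is therefore at most
$$Lm(1-s).$$
This excludes $s\ge2$. For $s=1$ the bound is zero, so a point on $\partial\mathcal C$ is excluded as well.

For $s=1$, let $\lambda$ span $\mathcal W$. It is an eigenvector of $\Pi^\top$ with nonzero eigenvalue. The $3n$ vectors that multiply $D^2f(y_0)$ in (18) are thus nonzero multiples of one vector $\lambda'$. Put $\alpha=\lambda'^\top\partial^2_{u^1}f(y_0)$, and fix all data except $\partial^2_{u^1}f(y_0)$.

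The principal submatrix of $H_\lambda$ on the first input coordinate at the $3n$ visits to $y_0$ is $S+\alpha S'$, with $S$ fixed and $S'$ diagonal and invertible. Its determinant vanishes for only finitely many $\alpha$. Requiring $\operatorname{rank}H_\lambda<3n$ therefore lowers the excess by at least one, and is excluded. Hence *an admissible singular $3n$-fold repetition of a simple periodic trajectory is interior and nondegenerate.*

**4) Regularity.** Let a map in $\mathcal F$ satisfy the conclusions of (a)–(c), and take an admissible trajectory of length $N$. If it is controllable, there is nothing to prove. Otherwise, all its segments are singular. Put $N_1=12n^2$, so that $N=(3n+2)N_1$.

Suppose first that it has a simple segment of length $N_1$. By (b), at most $2n-1$ points of this segment lie on $\partial\mathcal C$. The other points, more than $10n^2$ in number, form at most $2n$ consecutive runs. One run contains an interior segment of length $5n$, which is nondegenerate by (b).

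Suppose instead that every simple segment is shorter than $N_1$. Some state is then repeated, so the graph has a directed cycle. By (a), it is the only cycle. Choose a vertex on it, and let $a$ and $b$ be the first and last times at which this vertex is visited.

Every closed subwalk of positive length contains the cycle and hence visits this vertex. The states $x_0,\dots,x_a$ are therefore distinct, and so are $x_b,\dots,x_N$. This gives $a<N_1$ and $N-b<N_1$, and thus $b-a>3nN_1$.

Every edge of the closed walk from time $a$ to time $b$ lies on a directed cycle, so this walk only circles the unique cycle. One circuit is a simple segment and has length less than $N_1$. There are therefore at least $3n$ circuits. By (c), the first $3n$ of them form an interior nondegenerate segment.

This proves the statement for almost every $p$. Finally, $\mathcal F$ is open and every $C^2$ map can be approximated on $\mathcal P$ by polynomials in the $C^2$ norm. Applying the statement to such an approximation, with $p$ arbitrarily small, proves density. ∎
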